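\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\<{\langle}\def\>{\rangle}
\def\re{\mathrm{Re}\,}\def\im{\mathrm{Im}\,}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\vspace{3mm}\textsc{#1}}
\newcommand{\fin}{\hfill$\square$\par}

\title{Moving the graph of a cumulant in $\R^n$, $n\geq 2$:\\ first passages and the two complete orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear image of the graph of a cumulant need not be the graph of a cumulant. When it is, the usual explanation is a first passage of a L\'evy process. We prove a converse: a centered law with Laplace transform finite near zero, which stays infinitely divisible under a whole plane of shears, is the first passage law of an explicit L\'evy process in $\R^{n+1}$. It follows that, for $n\geq2$, the group $GL(n+1,\R)$ acts without restriction on exactly two orbits of natural exponential families, the Gaussian one and the normal inverse Gaussian one. We also show that if the shears on the boundary of a compact convex set of dimension at least two give infinitely divisible laws, so do the shears inside. The three statements fail in dimension one.

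\vspace{4mm}\noindent\textit{Keywords}: Action of $GL(n+1,\R)$, first passage laws, Kendall's identity, natural exponential families, normal inverse Gaussian laws, variance functions.
\end{abstract}

\section{Introduction}
\subsection{Description}
Hassairi and Letac \cite{HL}, following \cite{Has}, classify natural exponential families on $\R^n$ by applying the elements $g$ of $G=GL(n+1,\R)$ to the graph of a cumulant. On variance functions this gives a transformation $T_g$. They point out that $T_g(V)$ can fail to be a variance function, so that $G$ does not really act on exponential families. Their two introductory examples, a parabola and a circle, can nevertheless be turned at will. They also announce that stopping times will supply most of the transformed laws.

This raises two questions. On which families does the whole group act? And when many of the $T_g(V)$ are variance functions, must there be a process whose stopping produces them? We answer the first question for all $n\geq 2$. We answer the second as soon as the transformations include a plane of shears.

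Let $\mu$ be a centered probability on $\R^n$, not carried by a hyperplane, whose cumulant $k$ is finite near $0$. Up to affinities and convolution powers, the transforms of $k$ near $0$ are the \emph{shears} $k_c$, $c\in\R^n$, defined by
\begin{equation}\label{SHEAR}
k_c(\theta)=k(\theta+c\,k_c(\theta)),\qquad k_c(0)=0.
\end{equation}
Denote by $S(\mu)$ the set of $c$ such that $k_c$ is the cumulant of an infinitely divisible law. Suppose that $(X,Y)$ is a L\'evy process in $\R^n\times\R$ with mean $(0,1)$ and with Laplace transform finite near $0$, that $Y$ has no positive jumps, and that $\mu$ is the law of $X$ when $Y$ first reaches $1$. If $Y-\<c,X\>$ has no positive jumps either, stopping on an oblique hyperplane shows that $c\in S(\mu)$.

Our main result, Theorem 5.1, is that every closed convex subset of $S(\mu)$ containing $0$ and a plane is explained in this way, by a unique process. The Laplace exponent of this process at a point is, up to a constant factor, the product of the two segments of a chord of the graph through this point. Theorem 6.1 deduces that for $n\geq 2$ the group $G$ acts without restriction only when the graph lies on an elliptic paraboloid or on an ellipsoid. No steepness, density or algebraic form of the variance function is assumed. Theorem 4.1 is a third rigidity property: if $S(\mu)$ contains a closed convex plane curve, it contains the region inside.

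The known results go from the process to the exponential family. For $n=1$, Letac and Mora \cite{LM} explain most reciprocal pairs of cubic families by first passages. The densities are then given by the identity of Kendall \cite{Ken} (see \cite{BB}), of which Section 7 of \cite{HL} gives a multivariate form, based on work of Rouqu\`es. The normal inverse Gaussian law is a well known Brownian first passage law \cite{BN}. The homographies attached to $G$ also appear in sequential estimation \cite{KTT}. We do not know of an earlier converse for $n\geq2$.

Two classical ideas guide our proofs. Equation \eqref{SHEAR} is an inviscid Burgers equation, which Carraro and Duchon \cite{CD} and Bertoin \cite{Ber2} have used for exponents of processes with one-sided jumps. And the decompositions of measures along half spaces in Sections 4 and 5 imitate the Wiener--Hopf factorization (\cite{Ber}, Chapter VI), although we have no process to factorize at the start.

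\subsection{Contents}
Section 1.3 lists the facts on Laplace transforms that we use. Section 2 reduces $T_g$ to the shears, describes the shears given by first passages, and shows by two examples what goes wrong for $n=1$. Section 3 proves that Kendall's identity holds along any Lipschitz path in $S(\mu)$, whether or not a process exists. Section 4 fills the convex curves of $S(\mu)$. Section 5 constructs the L\'evy process. Section 6 finds the families on which the whole group acts.

\subsection{Basics for Laplace transforms}
For a positive measure $\nu$ on a Euclidean space, write $L_\nu(\xi)=\int e^{\<\xi,z\>}\nu(dz)$, and let $\Theta(\nu)$ be the interior of the set where $L_\nu$ is finite. If $\Theta(\nu)\neq\emptyset$ and $\nu$ is not carried by an affine hyperplane, $k_\nu=\log L_\nu$ is a \emph{cumulant}. It generates a natural exponential family $F$, with domain of the means $M_F=k_\nu'(\Theta(\nu))$ and variance function defined by $V_F(k'_\nu)=k''_\nu$. The family is \emph{regular} if the set where $L_\nu$ is finite is open.

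We also need degenerate measures. A real function on a connected open set $O$ is \emph{log-Laplace} if it equals $\log L_\nu$ on $O$ for some positive measure $\nu$. It is an \emph{exponent} if all its positive multiples are log-Laplace. Log-Laplace functions are convex, their sums are log-Laplace, and convex polynomials of degree $\leq2$ are exponents. We use three standard facts.

\begin{itemize}
\item[(L1)] A signed measure is determined by its Laplace transform on a non empty open set where the transform converges absolutely. If the Laplace transforms of positive measures $\nu_j$ have a finite pointwise limit on $O$, then $\nu_j$ converges vaguely to a measure $\nu$ and the limit is $L_\nu$. This is the continuity theorem of \cite{Cur}, applied after an exponential tilt. In particular a finite pointwise limit of log-Laplace functions is log-Laplace.
\item[(L2)] A real-analytic function on $O$ which equals $\log L_\nu$ on a non empty open subset equals $\log L_\nu$ on $O$. On an interval this is the Pringsheim--Landau theorem (\cite{Wid}, Chapter II, \S5). Restriction to lines gives it for balls, and connectedness gives it for $O$.
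\item[(L3)] By the L\'evy--Khintchine formula \cite{Sat}, an exponent $\Psi$ satisfies
$$\Psi''(\xi)=\int e^{\<\xi,z\>}M(dz),\qquad M(dz)=A\,\delta_0(dz)+zz^T\,\Pi(dz),$$
where $A$ is the Gaussian covariance and $\Pi$ is the L\'evy measure. If $0\in O$ and $\Psi(0)=0$, there is a L\'evy process $Z$ with $\E e^{\<\xi,Z_s\>}=e^{s\Psi(\xi)}$.
\end{itemize}

In Sections 2 to 5, $\mu$ is a probability on $\R^n$ with mean zero, not carried by a hyperplane, such that $0\in\Theta(\mu)$, and $k=k_\mu$. Any element of a natural exponential family is of this kind after a translation.

\section{Looking at the graph of a cumulant from another direction}
\subsection{The transformations $T_g$ and the shears}
In $\R^{n+1}$ we write $\xi=(\theta,\eta)$ for parameters and $z=(x,t)$ for observations. The graph of $k$ is taken upside down:
$$\Sigma=\{(\theta,\eta)\ ;\ \theta\in\Theta(\mu),\ k(\theta)+\eta=0\}.$$
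Its normal at the point where $k'=m_0$ is $(m_0,1)$. For $g=\left[\begin{smallmatrix}A&b\\c^T&d\end{smallmatrix}\right]$ in $G$ and $c^Tm+d>0$, the definitions of \cite{HL} are
$$h_g(m)=\frac{Am+b}{c^Tm+d},\qquad T_g(V)(m)=\frac{h_g'(m)^{-1}\,V(h_g(m))\,(h_g'(m)^T)^{-1}}{c^Tm+d}.$$
The subgroup $G_0$ defined by $c=0$, $d>0$ corresponds to affinities and convolution powers.

\head{Definition 2.1.} Let $F$ be a natural exponential family and $m_0\in M_F$. We say that $g$ is \emph{defined at} $m_0$ if $m_0=h_g(m)$ for some $m$ with $c^Tm+d>0$. The mean $m_0$ is a \emph{pivot} of $F$ if, for every such $g$, the function $T_g(V_F)$ coincides near $m$ with a variance function. The family is \emph{complete} if all its means are pivots. Here the word refers to the action of $G$, not to completeness of a statistic.

\vspace{3mm}
We recall the link between $T_g$ and $\Sigma$ (Theorem 3.3 of \cite{HL}). Since $g(m,1)=(c^Tm+d)(m_0,1)$, the hypersurface $g^T\Sigma$ has normal $(m,1)$ at the corresponding point. It is therefore locally of the form $k_1(\theta_1)+\eta_1=0$, with $\theta_1=A^T\theta-ck(\theta)$ and $k_1'=m$. From
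$$d\theta_1=(c^Tm+d)\,h_g'(m)^Td\theta,\qquad V(h_g(m))\,d\theta=h_g'(m)\,dm$$
we get $k_1''=T_g(V)(k_1')$. This equation determines the graph of $k_1$ up to a translation. So $T_g(V)$ is locally a variance function if and only if $k_1$ is locally a cumulant.

For $g_{\lambda,c}=\left[\begin{smallmatrix}I_n&0\\c^T&\lambda\end{smallmatrix}\right]$ with $\lambda>0$, and for $m_0=0$, we find $k_1=\lambda k_c$, because \eqref{SHEAR} is equivalent to
\begin{equation}\label{SHEAR2}k_c(\theta-ck(\theta))=k(\theta).\end{equation}
If $g$ is any element defined at $0$, the last row of $g^{-1}$ has the form $(-c^T,1)/\lambda$ for some $c$ and some $\lambda>0$. Then $g_{\lambda,c}^{-1}g$ has last row $(0,1)$ and only produces an affinity. Let
$$S(\mu)=\{c\in\R^n\ ;\ k_c\ \text{is an exponent near }0\}.$$
We have shown that \emph{$0$ is a pivot if and only if $S(\mu)=\R^n$}. For $c\in S(\mu)$ we call $\mu_{\lambda,c}$ the probability with cumulant $\lambda k_c$. Note that $(k_b)_c=k_{b+c}$.

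\subsection{Exit distances}
Choose $\delta>0$ such that $\{k\leq\delta\}$ is a compact subset of $\Theta(\mu)$, and consider the bounded convex cap
$$\Omega=\{(\theta,\eta)\ ;\ -\delta<\eta<-k(\theta)\}.$$
Let $\mathcal V$ be the set of non zero vectors of $\R^{n+1}$ with last coordinate $\geq0$. For $\xi\in\Omega$ and $v\in\mathcal V$ there is a unique $\rho_v(\xi)>0$ such that $\xi+\rho_v(\xi)v\in\Sigma$. By convexity the ray crosses $\Sigma$ transversally, so $\rho_v(\xi)$ is real-analytic in $(\xi,v)$. Clearly
\begin{equation}\label{RHO}
\rho_v(\xi+sv)=\rho_v(\xi)-s,\qquad \rho_{rv}=\rho_v/r\quad(r>0).
\end{equation}

\head{Definition 2.2.} A vector $v\in\mathcal V$ is \emph{admissible} if $-\rho_v$ is an exponent on $\Omega$. In this case $P_v^\lambda$ is the positive measure on $\R^{n+1}$ with Laplace transform $e^{-\lambda\rho_v}$.

\vspace{3mm}
By (L2) this does not depend on $\delta$. By (L1) the admissible vectors form a cone which is closed in $\mathcal V$. By \eqref{RHO}, $P_v^\lambda$ is carried by the hyperplane $\<v,z\>=\lambda$.

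\head{Proposition 2.1.} The vector $v=(-c,1)$ is admissible if and only if $c\in S(\mu)$. In this case $P^\lambda_v$ is the image of $\mu_{\lambda,c}$ by $x\mapsto(x,\lambda+\<c,x\>)$. In particular $S(\mu)$ is closed.

\head{Proof.} The equation for $\rho=\rho_v(\theta,\eta)$ is $k(\theta-\rho c)+\eta+\rho=0$. Comparing with \eqref{SHEAR}, we get
$$-\rho_v(\theta,\eta)=\eta+k_c(\theta+\eta c)$$
at the points of $\Omega$ close to $0$. The left side is analytic on $\Omega$ and the right side on a ball centered at $0$. We conclude by (L2).\fin

\subsection{The shears produced by first passages}
A L\'evy process $Z=(X,Y)$ in $\R^n\times\R$ will be called \emph{normalized} if its exponent $\Psi(\xi)=\log\E e^{\<\xi,Z_1\>}$ is finite near $0$ and $\E Z_1=(0,1)$. Near $0$ the set $\{\Psi=0\}$ is then a graph $\eta=-k^Z(\theta)$. The next statement is a form of Wald's identity.

\head{Proposition 2.2.} Let $Z$ be normalized, and suppose that $W=Y-\<c,X\>$ has no positive jumps. Let $\tau$ be the first time when $W$ reaches $\lambda>0$. Then $\log\E e^{\<\theta,X_\tau\>}=\lambda (k^Z)_c(\theta)$ near $0$.

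\head{Proof.} Let $\xi=(\theta,-k^Z(\theta))$ be small. Under the probability with density process $e^{\<\xi,Z_s\>}$ the mean of $W_1$ is still positive, so $\tau$ is finite almost surely. Hence $\E e^{\<\xi,Z_\tau\>}=1$. Since $Y_\tau=\lambda+\<c,X_\tau\>$, this reads $\E e^{\<\theta-ck^Z(\theta),X_\tau\>}=e^{\lambda k^Z(\theta)}$, and we use \eqref{SHEAR2}.\fin

\vspace{3mm}
For a regular family, the small shears in a given direction can only come from the space-time process of $\mu$ itself.

\head{Proposition 2.3.} Suppose that $\mu$ is infinitely divisible with L\'evy measure $\Pi$, and generates a regular family. For $c\in\R^n$ the following are equivalent:
\begin{enumerate}
\item $\<c,x\>\geq0$ for $\Pi$-almost all $x$;
\item $sc\in S(\mu)$ for all $s\geq0$;
\item $s_jc\in S(\mu)$ for some sequence of positive numbers $s_j\to0$.
\end{enumerate}

\head{Proof.} For $1\Rightarrow2$ apply Proposition 2.2 to $(X_s,s)$, where $X_1$ has law $\mu$. The implication $2\Rightarrow3$ is trivial. Assume 3 and let $v_j=(-s_jc,1)$. By regularity all the sets $\{k\leq\delta\}$ are compact in $\Theta(\mu)$, so $\delta$ is arbitrary. Thus $\int e^{\eta t}P^1_{v_j}(dz)\leq1$ for all $\eta<0$, and $t=1+s_j\<c,x\>$ is nonnegative under $P^1_{v_j}$. An infinitely divisible real law which is bounded below has no negative jumps. So the measure $M$ attached by (L3) to $-\rho_{v_j}$ is carried by the closed half space $\<c,x\>\geq0$. Since $-\rho_{v_j}''\to(k(\theta)+\eta)''$, we get 1 by applying (L1) to the traces of these measures.\fin

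\subsection{Examples for $n=1$}
These examples are given only to show that our hypotheses on the dimension are needed. Here $T_{g_{1,c}}(V)(m)=(1+cm)^3V(m/(1+cm))$.

\head{Example 2.1.} \textsc{A gap.} For the centered Poisson law, $V(m)=1+m$ is sent to $(1+cm)^2(1+(1+c)m)$. In the list of \cite{LM} this is an Abel family for $c>0$, a gamma family for $c=-1$ and a Kendall--Ressel family for $c<-1$. It is not a variance function for $-1<c<0$. Therefore $S(\mu)=\R\setminus(-1,0)$.

\head{Example 2.2.} \textsc{A logarithmic spiral.} Let $a>0$ and
$$V(m)=(1+m^2)^{3/2}e^{-a\arctan m}.$$
The solution of $k''=V(k')$ is given by $k'=\tan\phi$ and $\theta+ik=(e^{(a+i)\phi}-1)/(a+i)$, for $|\phi|<\pi/2$. Thus $\theta=E(\phi)-E(0)$, where $E(\phi)=e^{a\phi}\sin(\phi+\arctan a)/\sqrt{1+a^2}$.

In the upper half plane $\mathbb H$ the branch of $\arg E$ vanishing at $0$ equals $a\,\im\phi-\re\phi+O(1)$. Hence $|E|\to\infty$ at infinity in the set $\{\phi\in\mathbb H;\ 0<\arg E<\pi\}$, and $E$ maps this set properly to $\mathbb H$. As $E$ has no critical point there, $\theta\mapsto\phi$ extends to a holomorphic map from $\mathbb H$ to $\mathbb H$, and so does $k'$. The Nevanlinna representation
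$$k'(\theta)=\sigma^2\theta+\int\Big(\frac1{r-\theta}-\frac1r\Big)\nu(dr)$$
makes $k$ a limit of sums of Gaussian and centered gamma cumulants, possibly reflected. This is Thorin's criterion, see \cite{Bon}. So $k$ is an exponent.

The spiral is invariant under similarities which rotate by an arbitrary angle, so any transversal direction can be made vertical. The family is therefore complete, although its graph is not a conic. Moreover no shear of $k$ is even. Indeed the logarithm of $T_{g_{1,c}}(V)(m)$ is the real part of $(3+ia)\log(1+(c+i)m)$, and its coefficients of $m$ and $m^3$ vanish together only if $a=0$.

\section{The identity of Kendall without a process}
For $v\in\mathcal V$ let $U_v=\{z\in\R^{n+1};\ \<v,z\>>0\}$. If $v$ is admissible we define a measure on $U_v$ by
$$K_v=\int_0^\infty P_v^\lambda\,\frac{d\lambda}{\lambda}.$$

\head{Proposition 3.1.} For $v$ admissible and $\xi\in\Omega$ we have, with absolute convergence,
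\begin{equation}\label{GRAD}\int z\,e^{\<\xi,z\>}K_v(dz)=-\nabla\log\rho_v(\xi).\end{equation}
Furthermore, uniformly for $R>0$ and for $\xi$ in a compact subset of $\Omega$,
\begin{equation}\label{LOG}\int\min(1,R|z|)\,e^{\<\xi,z\>}K_v(dz)=O(\log(2+R)).\end{equation}

\head{Proof.} The probability $e^{\<\xi,z\>+\lambda\rho_v(\xi)}P_v^\lambda(dz)$ has mean $-\lambda\nabla\rho_v(\xi)$ and covariance $-\lambda\rho_v''(\xi)$. So the expectation of $|z|$ is $O(\sqrt\lambda+\lambda)$, and that of $\min(1,R|z|)$ is $O(\min(1,R\sqrt\lambda+R\lambda))$. Now integrate with respect to $e^{-\lambda\rho_v(\xi)}d\lambda/\lambda$.\fin

\head{Theorem 3.2.} Let $(v_s)_{0\leq s\leq1}$ be a Lipschitz path of admissible vectors. Then $K_{v_0}=K_{v_1}$ on the open set $\bigcap_sU_{v_s}$. In particular, if the segment $[v_0,v_1]$ consists of admissible vectors, then $K_{v_0}=K_{v_1}$ on $U_{v_0}\cap U_{v_1}$.

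\head{Proof.} Write $\rho=\rho_{v_s}(\xi)$ and let $N$ be the normal to $\Sigma$ at $\xi+\rho v_s$. Differentiating the relation $\xi+\rho v_s\in\Sigma$ gives $\nabla\rho=-N/\<N,v_s\>$ and $\partial_s\rho=-\rho\<N,\dot v_s\>/\<N,v_s\>$. Hence the Burgers equation
$$\partial_s\log\rho_{v_s}=\<\dot v_s,\nabla\rho_{v_s}\>.$$
Let $M_s$ be the matrix valued measure attached by (L3) to $-\rho_{v_s}$. By (L1) it is vaguely continuous in $s$. By \eqref{RHO} we have $\rho_{v_s}''v_s=0$, so $M_s$ is carried by the hyperplane $\<v_s,z\>=0$. Take the gradient of the Burgers equation, integrate in $s$ and use \eqref{GRAD}:
$$\int z\,e^{\<\xi,z\>}(K_{v_1}-K_{v_0})(dz)=\int_0^1\!\!\int e^{\<\xi,z\>}M_s(dz)\,\dot v_s\,ds\qquad(\xi\in\Omega).$$
The right side converges absolutely, since the trace of $\rho''_{v_s}(\xi)$ is bounded in $s$. By (L1), $z(K_{v_1}-K_{v_0})(dz)=\int_0^1M_s(dz)\dot v_s\,ds$. This last measure vanishes on $\bigcap_sU_{v_s}$.\fin

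\head{Comments.} 1) Suppose that the segment $[0,c]$ lies in $S(\mu)$ and that $\mu_{t,0}$ has a density $f(t,x)$. Theorem 3.2 says that for almost every $\lambda>0$
$$\mu_{\lambda,c}(dx)=\frac{\lambda}{\lambda+\<c,x\>}\,f(\lambda+\<c,x\>,x)\,dx\qquad\text{on }\{\lambda+\<c,x\>>0\}.$$
This is the formula of Kendall and Rouqu\`es. The law $\mu_{\lambda,c}$ may also charge the other half space, as it does for the circle $k(\theta)=1-\sqrt{1-\theta^2}$.

2) Proposition 7.2 of \cite{HL} is stated for every absolutely continuous convolution semigroup and every $c$. Our Proposition 2.3, applied to a centered gamma law, shows that a restriction is needed there. For centered laws and $n\geq2$, Corollary 5.2 says exactly when all $c$ are allowed.

\section{Filling the convex curves of $S(\mu)$}
In Example 2.1 the two ends of a segment belong to $S(\mu)$ and its interior does not. Nothing similar occurs for convex sets of higher dimension.

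\head{Theorem 4.1.} Let $C\subset\R^n$ be a compact convex set whose affine hull has dimension at least $2$. If the relative boundary of $C$ is contained in $S(\mu)$, then $C\subset S(\mu)$.

\head{Proof.} By taking plane sections we may assume that $C$ has dimension $2$. Let $\Delta=\{(-c,1);\ c\in C\}$. Its boundary $\Gamma$ is a closed Lipschitz curve of admissible vectors. For each $z$, the set of $a\in\Gamma$ such that $\<a,z\>>0$ is connected, by convexity. Theorem 3.2 therefore shows that the measures $K_a$, $a\in\Gamma$, are the restrictions of a single measure $K$ on $\bigcup_{a\in\Gamma}U_a$.

Fix $\xi\in\Omega$ and write $K^\xi(dz)=e^{\<\xi,z\>}K(dz)$. Let $v$ be interior to $\Delta$. If $[a,b]$ is a chord of $\Gamma$ through $v$, then $U_v\subset U_a\cup U_b$. So we can define, for $\beta\leq0$,
$$p(\beta)=\exp\int_{U_v}(1-e^{\beta\<v,z\>})K^\xi(dz).$$
We shall prove that $p(\beta)=1-\beta/\rho_v(\xi)$ for almost all $v$.

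\step{The function $p$ is a polynomial which vanishes at $\rho_v(\xi)$.} Rescale the ends of a chord so that $v=a+b$, and put $U=U_a\cup U_b$. Choose $\epsilon\in(0,1)$ such that the parallelogram $Q=\{\alpha a+\beta b;\ |\alpha|,|\beta|\leq\epsilon\}$ satisfies $\xi+Q\subset\Omega$. For a Borel set $B\subset U$ and a complex vector $\zeta$, put
$$\kappa_B(\zeta)=\exp\int_B(1-e^{\<\zeta,z\>})K^\xi(dz).$$
Suppose that $\re\zeta=\zeta_1+\zeta_2$, with $\zeta_1\in Q$ and $\<\zeta_2,z\>\leq0$ on $B$. Then on $B$
$$|1-e^{\<\zeta,z\>}|\leq2\min(1,|\zeta||z|)(1+e^{\<\zeta_1,z\>}).$$
By \eqref{LOG} applied to $a$ and $b$, both $\kappa_B$ and $1/\kappa_B$ are defined and have polynomial growth on this set of $\zeta$. They are holomorphic in the parameters $\alpha,\beta$ used below.

For $\zeta\in Q$, Frullani's integral gives $\kappa_{U_a}(\zeta)=\rho_a(\xi+\zeta)/\rho_a(\xi)$. By \eqref{RHO} and analytic continuation, the function $\varphi(\alpha,\beta)=\kappa_U(\alpha a+\beta b)$ satisfies
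\begin{equation}\label{FACT}
\varphi(\alpha,\beta)=\Big(\kappa_{U_a}(\beta b)-\frac{\alpha}{\rho_a(\xi)}\Big)\,\kappa_{U\setminus U_a}(\alpha a+\beta b)
\end{equation}
for $|\re\alpha|,|\re\beta|<\epsilon$. The right side extends $\varphi$, with polynomial growth, to the tube $\{\re\alpha>-\epsilon,\ |\re\beta|<\epsilon\}$. The same holds with $\alpha$ and $\beta$ exchanged.

Bochner's theorem (\cite{Hor}, Theorem 2.5.10) says that a function holomorphic on a connected open tube extends holomorphically to its convex hull. The extension takes no new value, as one sees by applying the theorem to the reciprocal of the function minus a constant. We apply this to $\varphi(\alpha,\beta)(1+\alpha)^{-q}(1+\beta)^{-q}$, which is bounded for a large integer $q$. Thus $\varphi$ is holomorphic with polynomial growth on $\{\re\alpha>-\epsilon,\ \re\beta>-\epsilon\}$.

Let $r_s=\rho_{(1-s)a+sb}(\xi)$. For small $s\geq0$, the point $(\alpha,\beta)=((1-s)r_s,sr_s)$ satisfies $|\beta|<\epsilon$ and $\alpha=\rho_a(\xi+\beta b)$. By \eqref{FACT}, $\varphi$ vanishes there. By analyticity it does so for all $s\in[0,1]$, and $s=1/2$ gives $\varphi(\rho_v(\xi),\rho_v(\xi))=0$.

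Now $p(\beta)=\kappa_{U_v}(\beta v)$ is holomorphic with polynomial growth for $\re\beta<\epsilon$. The formula $p(\beta)=\varphi(\beta,\beta)/\kappa_{U\setminus U_v}(\beta v)$ extends it, with polynomial growth, to $\re\beta>-\epsilon$. By Liouville's theorem $p$ is a polynomial, and $p(\rho_v(\xi))=0$.

\step{For almost all $v$ the degree of $p$ is one.} It is enough to consider the $v$ interior to the convex hull of a fixed finite set $\Gamma_0\subset\Gamma$. Their half spaces $U_v$ lie in $U^0=\bigcup_{a\in\Gamma_0}U_a$. Let $\pi$ be the orthogonal projection on the three dimensional space spanned by $\Delta$. For $R\geq2$ let $\sigma_R$ be the image by $z\mapsto\pi z/|\pi z|$ of the measure
$$\frac{\min(1,R|\pi z|)}{\log R}\,1_{U^0}(z)\,K^\xi(dz).$$
By \eqref{LOG} these measures on a sphere have bounded masses. Let $\sigma$ be a weak limit along a sequence $R\to\infty$.

For any $a\in\Gamma$ and $\epsilon'>0$ we have
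$$\sigma_R\{\omega;\ \<a,\omega\>>\epsilon'\}\leq\frac1{\log R}\int_0^\infty\min(1,R\lambda/\epsilon')\,e^{-\lambda\rho_a(\xi)}\frac{d\lambda}\lambda,$$
and the right side tends to $1$. Hence $\sigma(U_a)\leq1$ for all $a\in\Gamma$. On the other hand $\log p(-R/|v|)\leq\sigma_R(U_v)\log R$, so that $\deg p\leq\sigma(\overline{U_v})$. By Fubini's theorem $\sigma(\overline{U_v})=\sigma(U_v)$ for almost all $v$.

Take such a $v$ and suppose that $\deg p\geq2$. For every chord $[a,b]$ through $v$,
$$2\leq\sigma(U_v)\leq\sigma(U_a\cup U_b)\leq2-\sigma(U_a\cap U_b),$$
so $\sigma(U_a\cap U_b)=0$. But the open sets $U_a\cap U_b$ cover $U_v$: given $z\in U_v$, choose a chord along which $\<\cdot,z\>$ is constant. Here we use that $\Delta$ has dimension $2$. A countable subcover gives $\sigma(U_v)=0$, a contradiction.

\step{End of the proof.} Since $p(0)=1$, we have $p(\beta)=1-\beta/\rho_v(\xi)$ for almost all $v$ and all $\xi$ in a countable dense subset of $\Omega$. The logarithmic derivative at $\beta=-R<0$ gives
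$$\frac1{\rho_v(\xi)+R}=\int_{U_v}e^{\<\xi,z\>}\,\<v,z\>\,e^{-R\<v,z\>}K(dz).$$
By continuity this holds for all $\xi\in\Omega$. So $-\log(1+\rho_v/R)$ is log-Laplace. Multiply it by the integer part of $\lambda R$ and let $R\to\infty$: by (L1), $-\lambda\rho_v$ is log-Laplace. Thus almost all $v\in\Delta$ are admissible, and we conclude because $S(\mu)$ is closed.\fin

\section{Recovering a L\'evy process from a plane of shears}
\subsection{The converse of Proposition 2.2}
We identify $u\in\R^n$ with the horizontal vector $(u,0)$.

\head{Theorem 5.1.} Let $C\subset\R^n$ be a closed convex set which contains $0$ and an affine plane, and let $L$ be the two dimensional direction of this plane. The following are equivalent:
\begin{enumerate}
\item $C\subset S(\mu)$.
\item There is a normalized L\'evy process $Z=(X,Y)$ with all its jumps in the cone
$$\{(x,t)\ ;\ t\leq\<c,x\>\ \text{for all }c\in C\}$$
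such that $\mu$ is the law of $X$ at the first time when $Y=1$.
\end{enumerate}
In this case, for $c\in C$, the law $\mu_{\lambda,c}$ is that of $X$ at the first time when $Y=\lambda+\<c,X\>$. The law of $Z$ is unique: for any $u\in L\setminus\{0\}$ its exponent is given on $\Omega$ by
\begin{equation}\label{CHORD}
\boxed{\Psi(\xi)=-\tfrac12\,\<u,k''(0)u\>\;\rho_u(\xi)\,\rho_{-u}(\xi).}
\end{equation}

\head{Proof.} Since $C$ is closed and convex, $C+L=C$.

Assume 2. Proposition 2.2 with $c=0$ gives $k^Z=k$. The same proposition then gives 1 and the description of $\mu_{\lambda,c}$. The jumps of $Z$ are orthogonal to $L$, so $\<u,\Psi''u\>$ is constant for $u\in L$. Differentiating $\Psi(\theta,-k(\theta))=0$ twice at $0$ shows that this constant is $\<u,k''(0)u\>$. For $\xi\in\Omega$ near $0$, the quadratic polynomial $s\mapsto\Psi(\xi+su)$ vanishes at $\rho_u(\xi)$ and at $-\rho_{-u}(\xi)$. This gives \eqref{CHORD} near $0$, hence on $\Omega$ by (L2), and proves uniqueness.

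Now assume 1. After a linear change of coordinates, $L=\R^2\times\{0\}$ and the restriction of the quadratic form $k''(0)$ to $L$ is $I_2$. We write $\xi=(\alpha,w)$ and $z=(y,z')$, with $\alpha,y\in\R^2$ and $w,z'\in\R^{n-1}$. Let $e$ be the first basis vector and define on $\Omega$
$$\Psi=-\tfrac12\,\rho_e\,\rho_{-e}.$$

\step{The function $\Psi$ is analytic at $0$.} Let $f(\theta,\eta)=k(\theta)+\eta$. Since $f(se)=s^2/2+O(s^3)$, the Weierstrass preparation theorem gives $f=EP$ near $0$. Here $E$ and $P$ are analytic, $E(0)=1$, and $P$ is a polynomial of degree two in the first coordinate, with leading coefficient $1/2$. For $\xi\in\Omega$ close to $0$, the two ends of the chord through $\xi$ in the direction $e$ are close to $0$, and they are zeros of $P$. So $P(\xi)=\Psi(\xi)$. Thus $\Psi=f/E$ extends analytically to a ball centered at $0$, where it vanishes exactly on $\Sigma$. Moreover $\nabla\Psi(0)=(0,1)$, and the Hessian of $\Psi$ in $\alpha$ at $0$ is $I_2$.

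\step{An intersecting chords theorem.} Every $u\in L\setminus\{0\}$ is admissible, as the limit of the admissible vectors $(u,s)$ when $s\downarrow0$. By Theorem 3.2, $K_u=K_{u'}$ on $U_u\cap U_{u'}$. (If the segment $[u,u']$ contains $0$, this intersection is empty.) So the $K_u$ are the restrictions of a single measure $K$ carried by $\{y\neq0\}$. This set is covered by four of the $U_u$, so $\int|z|e^{\<\xi,z\>}K(dz)$ is finite on $\Omega$.

By Fubini's theorem $K\{\<u,y\>=0\}=0$ for almost all $u\in L$. For these $u$, formula \eqref{GRAD} gives
\begin{equation}\label{POWER}
-\nabla\log(\rho_u\rho_{-u})(\xi)=\int z\,e^{\<\xi,z\>}K(dz).
\end{equation}
By continuity of the left side this is true for all $u\in L\setminus\{0\}$. The right side does not depend on $u$. Hence $\rho_u\rho_{-u}$ is a constant multiple of $\Psi$, the constant depending only on $u$.

By \eqref{RHO}, the second derivative of $\rho_u\rho_{-u}$ in the direction $u$ is $-2$. So the Hessian of $\Psi$ in $\alpha$ is constant on $\Omega$, and by the previous step it is $I_2$. Since $\Omega$ is convex,
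\begin{equation}\label{FORM}
\Psi(\alpha,w)=\tfrac12|\alpha+b(w)|^2+\psi(w),
\end{equation}
where $b$ and $\psi<0$ are analytic on the projection $\Omega'$ of $\Omega$ on the $w$ coordinates.

\step{The function $\Psi$ is an exponent.} We examine the positivity of $K$ near $y=0$. Fix $w\in\Omega'$ and put, for $y\neq0$,
$$\gamma(y,w)=\int_0^\infty\exp\Big(\<b(w),y\>+s\psi(w)-\frac{|y|^2}{2s}\Big)\frac{ds}{2\pi s^2}.$$
For $(\alpha,w)\in\Omega$, a Gaussian integration gives
$$\int_{\R^2}y\,e^{\<\alpha,y\>}\gamma(y,w)\,dy=(\alpha+b(w))\int_0^\infty e^{s\Psi(\alpha,w)}ds=-\frac{\nabla_\alpha\Psi}{\Psi}(\alpha,w).$$
Compare with \eqref{POWER}. By (L1), the image of $e^{\<w,z'\>}K(dz)$ by $z\mapsto y$ has density $\gamma(\cdot,w)$. So the integral of $\gamma(\cdot,w)$ over a small disc is the Laplace transform, in $w$, of a positive measure. Letting the disc shrink, we see from (L1) that $\log\gamma(y,\cdot)$ is log-Laplace on $\Omega'$ for every $y\neq0$.

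Put $\ell(p)=-\log\int_0^\infty e^{-r-p/r}dr$ for $p>0$. When $p\to0$,
\begin{equation}\label{ELL}\ell(p)\sim\int_0^\infty e^{-r}(1-e^{-p/r})\,dr\sim p\log(1/p).\end{equation}
The change of variable $s=|y|^2/(2r)$ shows that
$$w\mapsto\log\big(\pi|y|^2\gamma(y,w)\big)=\<b(w),y\>-\ell\big(-\tfrac12|y|^2\psi(w)\big)$$
is log-Laplace, and in particular convex. Take $y=\epsilon u$, divide by $\epsilon$ and let $\epsilon\downarrow0$. By \eqref{ELL}, $\<b,u\>$ is convex for every $u$. Using $u$ and $-u$ we see that $b$ is affine.

We may therefore remove the term in $b$, and $-\ell(-\epsilon\psi)$ is log-Laplace for every $\epsilon>0$. Multiply it by the integer part of $\lambda/\ell(\epsilon)$ and let $\epsilon\downarrow0$. By \eqref{ELL} the limit is $\lambda\psi$. So $\psi$ is an exponent on $\Omega'$, and by \eqref{FORM} $\Psi$ is an exponent on $\Omega$.

By the first step and (L2), $\Psi$ is also an exponent near $0$. It defines a normalized L\'evy process $Z=(X,Y)$ with $k^Z=k$. As the Hessian in $\alpha$ is constant, the jumps of $Z$ satisfy $y=0$, and the Gaussian covariance $A$ restricts to $I_2$ on $L$. The computation of Proposition 3.1, applied to $Z$, shows together with \eqref{POWER} and (L1) that
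\begin{equation}\label{HARM}
K(dz)=\int_0^\infty\Pr(Z_s\in dz)\,\frac{ds}s\qquad\text{on }\R^{n+1}\setminus\{0\}.
\end{equation}

\step{The jumps lie in the cone.} Let $c\in C$, $v=(-c,1)$ and $W=\<v,Z\>$. We have to show that $W$ has no positive jumps. Adding to $c$ an element of $L$ does not change the jumps of $W$. So we may assume that $\<v,Av\>>0$.

For $u\in L\setminus\{0\}$ the segment $[v,u]$ consists of admissible vectors, because $c+L\subset C$. By Theorem 3.2, $K_v=K$ on $U_v\cap\{y\neq0\}$. Let $\mathcal H(d\lambda)=\int_0^\infty\Pr(W_s\in d\lambda)\,ds/s$. From \eqref{HARM},
$$\mathcal H(d\lambda)=P_v^\lambda\{y\neq0\}\,\frac{d\lambda}\lambda\qquad\text{on }(0,\infty).$$
The $y$-marginals of the $P_v^\lambda$ form a convolution semigroup of probabilities on $\R^2$. If it were compound Poisson without drift, we would have $P_v^\lambda\{y\neq0\}=O(\lambda)$, and $\mathcal H((0,1])$ would be finite. This is impossible: $W$ has a Gaussian part, so $\Pr(0<W_s\leq1)\to1/2$ when $s\to0$.

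In all other cases $P_v^\lambda\{y=0\}=0$ for all but countably many $\lambda$. Indeed there are no atoms if the semigroup has a Gaussian part or an infinite L\'evy measure (\cite{Sat}, Theorem 27.4). If it is compound Poisson with a drift $d\neq0$, an atom at $0$ requires $-\lambda d$ to be an atom of some convolution power of the jump law. Therefore $\mathcal H(d\lambda)=d\lambda/\lambda$ on $(0,\infty)$.

Let $\chi(\beta)=\Psi(\beta v)$ be the exponent of $W$, so that $\chi(0)=0$ and $\chi'(0)=1$. On some interval $(-\beta_0,0)$ we have $\chi<0$ and
$$\frac{\chi'(\beta)}{\chi(\beta)}=-\int\lambda e^{\beta\lambda}\mathcal H(d\lambda)=\frac1\beta+I(\beta),\qquad I(\beta)=\int_{(-\infty,0)}|\lambda|e^{\beta\lambda}\mathcal H(d\lambda).$$
The function $I$ is finite and analytic on $(-\beta_0,\infty)$, and it decreases to $0$. By (L2), $\chi(\beta)=\beta\exp\int_0^\beta I$ for all $\beta>-\beta_0$. Thus $\chi(\beta)=e^{o(\beta)}$ when $\beta\to\infty$. Positive jumps would make $\chi''$, and hence $\chi$, grow at least exponentially. So there are none.

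Finally $0\in C$ and $k^Z=k$, so Proposition 2.2 identifies $\mu$ as the law of $X$ at the first time when $Y=1$.\fin

\head{Comment.} With a line instead of a plane, the function $\ell$ would be replaced by a multiple of $\sqrt p$. The terms in $b$ and $\psi$ would then have the same order in $|y|$ and could not be separated. This reflects the fact that Brownian motion hits points on the line and not in the plane.

\subsection{The laws which admit all the shears}
\head{Corollary 5.2.} For $n\geq2$ the following are equivalent:
\begin{enumerate}
\item $S(\mu)$ contains all $c$ of sufficiently large norm.
\item $S(\mu)=\R^n$, that is, $0$ is a pivot.
\item For some $b\in\R^n$, the function $k_b$ is the cumulant of $B_T$. Here $B$ is a centered Brownian motion with covariance $k''(0)$, and $T$ is the first passage time at $1$ of an independent real L\'evy process with mean $1$, without positive jumps, and with Laplace transform finite near $0$.
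\end{enumerate}

\head{Proof.} Theorem 4.1, applied to large balls, gives $1\Rightarrow2$, and $2\Rightarrow1$ is trivial.

Assume 2 and apply Theorem 5.1 with $C=\R^n$. The jumps of $Z$ lie in $\{x=0,\ t\leq0\}$. So $X$ is a centered Brownian motion, and its covariance is $k''(0)$. Choose $b$ such that the Gaussian part of $Y-\<b,X\>$ is uncorrelated with $X$. These two processes are then independent, and the description of $\mu_{1,b}$ in Theorem 5.1 gives 3.

Assume 3. Proposition 2.2, applied to the pair formed by $B$ and the real process, shows that $(k_b)_c=k_{b+c}$ is an exponent for every $c$.\fin

\vspace{3mm}
In particular, for $n\geq 2$, positivity alone forces one of the shears of $\mu$ to be elliptically symmetric. Example 2.1 shows that $1\Rightarrow2$ is false for $n=1$, and Example 2.2 shows the same for $2\Rightarrow3$.

\section{The two complete $G$-orbits for $n\geq2$}
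\head{Theorem 6.1.} Let $F$ be a natural exponential family on $\R^n$ with $n\geq2$. The following are equivalent:
\begin{enumerate}
\item $F$ has at least two pivots.
\item $F$ is complete.
\item The graph of a cumulant of $F$ lies on an ellipsoid or on an elliptic paraboloid.
\item Up to an affinity and a convolution power, $V_F$ is one of
\begin{align*}
&I_n&&\text{on }\R^n,\\
&m_1\big(mm^T+\mathrm{diag}(0,1,\ldots,1)\big)&&\text{on }(0,\infty)\times\R^{n-1},\\
&\sqrt{1+|m|^2}\,\big(I_n+mm^T\big)&&\text{on }\R^n.
\end{align*}
\end{enumerate}
The first two types form one $G$-orbit. The third, which is the normal inverse Gaussian type, forms another.

\head{Proof.} We now write $k$ for a cumulant of $F$, on its open domain $\Theta$, and $\Sigma$ for its graph. The implication $2\Rightarrow1$ is trivial.

\step{Proof of $1\Rightarrow3$.} Let $\xi_0,\xi_1$ be the points of $\Sigma$ corresponding to two pivots $m^{(0)}\neq m^{(1)}$, and let $N_i=(m^{(i)},1)$. Centering the element of mean $m^{(i)}$ amounts to using the coordinates $\theta-\theta_i$ and $y_i(\xi)=\<N_i,\xi-\xi_i\>$. By Theorem 5.1 with $C=\R^n$, there are exponents
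$$\Psi_i(\xi)=q_i(\xi)+J_i(y_i(\xi)),\qquad J_i(y)=\int_{(-\infty,0)}(e^{yt}-1-yt)\,\nu_i(dt),$$
which are finite near $\xi_i$ and vanish on $\Sigma$ near $\xi_i$. Here $q_i$ is a convex quadratic polynomial. Its quadratic part is positive definite on $N_i^\perp$, and $\nabla q_i(\xi_i)=N_i$.

We first check that $\Psi_i$ is finite near the whole of $\Sigma$ and vanishes on it. Let $(-r,\infty)$, with $0<r\leq\infty$, be the interior of the domain of $J_i$. On $\Sigma$, $y_i$ is a strictly concave function of $\theta$, with maximum $0$ at $\theta_i$. By analyticity, $J_i(y_i)=-q_i$ on the part of $\Sigma$ above the convex set $\{y_i>-r\}$. Suppose that $y_i=-r$ at some $\theta\in\Theta$. Along the line from $\theta_i$ to $\theta$, the function $y_i$ has a non zero derivative at $\theta$. So the identity continues $J_i$ analytically across $-r$, which contradicts (L2).

Since $n\geq2$ there is a non zero vector $u$ orthogonal to $N_0$ and $N_1$. On the lines of direction $u$, each $\Psi_i$ is a quadratic polynomial with a constant positive leading coefficient. If $\xi$ is close to $\xi_0$ and lies below $\Sigma$, the line through $\xi$ meets $\Sigma$ at two points, and both polynomials vanish there. Hence $\Psi_0$ is a constant multiple of $\Psi_1$ on an open set.

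Differentiate this relation three times in a direction orthogonal to $N_1$ but not to $N_0$. We get $J_0'''=0$ on an interval, so $\nu_0=0$. Therefore $\Sigma\subset\{q_0=0\}$. The quadratic part of $q_0$ is positive semidefinite, and its kernel meets $N_0^\perp$ only at $0$. So $\{q_0=0\}$ is an ellipsoid or an elliptic paraboloid.

\step{Proof of $3\Rightarrow2$.} Let $\Sigma\subset\{q=0\}$, where $q$ is a convex quadratic polynomial defining the quadric. Center the family at an arbitrary mean. In the new coordinates, a positive multiple of $q$ is the exponent of a normalized Brownian motion with drift. It has no jumps, so Proposition 2.2 applies to every $c$.

\step{Proof of $3\Leftrightarrow4$.} Affinities, convolution powers and changes of the generating measure act on $\Sigma$ by the affine maps of $\R^{n+1}$ which preserve the oriented vertical direction. The affine automorphisms of an ellipsoid are transitive on oriented directions. Those of an elliptic paraboloid are transitive on the oriented directions not parallel to its axis. So 3 holds if and only if $k$ can be reduced to one of
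$$\tfrac12|\theta|^2,\qquad-\sqrt{-2\theta_1-\theta_2^2-\cdots-\theta_n^2},\qquad-\sqrt{1-|\theta|^2}.$$
Two differentiations give the three variance functions. The first two graphs lie on paraboloids and the third on a sphere, which proves the statement on $G$-orbits.\fin

\head{Comment.} For $n\geq2$ the set of pivots of a family is thus empty, a single point, or the whole of $M_F$. The second case occurs exactly for the families of Corollary 5.2 whose real L\'evy process has jumps, and for their translates. They form an infinite dimensional class.

\section{Conclusion}
For a centered law $\mu$ on $\R^n$, not carried by a hyperplane and with Laplace transform finite near $0$, we have studied the set $S(\mu)$ of shears which give infinitely divisible laws. The results are:
\begin{itemize}
\item Kendall's identity holds along every Lipschitz path of $S(\mu)$ (Theorem 3.2);
\item $S(\mu)$ contains the region bounded by any closed convex plane curve that it contains (Theorem 4.1);
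\item a closed convex subset of $S(\mu)$ containing $0$ and a plane always comes from the first passages of one L\'evy process, given by \eqref{CHORD} (Theorem 5.1);
\item for $n\geq2$, the whole group $G$ acts only on the Gaussian and normal inverse Gaussian orbits (Theorem 6.1).
\end{itemize}
We have not described $S(\mu)$ for every $\mu$. In particular, when $S(\mu)$ is only assumed to contain a neighborhood of $0$, Theorem 3.2 provides the measure that a process would generate, but we do not decide whether such a process exists.

\begin{thebibliography}{99}
\bibitem{BN} Barndorff-Nielsen, O. E. (1997). Normal inverse Gaussian distributions and stochastic volatility modelling. \textit{Scand. J. Statist.} \textbf{24}, 1--13.
\bibitem{Ber} Bertoin, J. (1996). \textit{L\'evy Processes}. Cambridge University Press.
\bibitem{Ber2} Bertoin, J. (1998). The inviscid Burgers equation with Brownian initial velocity. \textit{Comm. Math. Phys.} \textbf{193}, 397--406.
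\bibitem{Bon} Bondesson, L. (1992). \textit{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics \textbf{76}, Springer.
\bibitem{BB} Borovkov, K. and Burq, Z. (2001). Kendall's identity for the first crossing time revisited. \textit{Electron. Comm. Probab.} \textbf{6}, 91--94.
\bibitem{CD} Carraro, L. and Duchon, J. (1998). \'Equation de Burgers avec conditions initiales \`a accroissements ind\'ependants et homog\`enes. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{15}, 431--458.
\bibitem{Cur} Curtiss, J. H. (1942). A note on the theory of moment generating functions. \textit{Ann. Math. Statist.} \textbf{13}, 430--433.
\bibitem{Has} Hassairi, A. (1992). La classification des familles exponentielles naturelles sur $\R^n$ par l'action du groupe lin\'eaire de $\R^{n+1}$. \textit{C. R. Acad. Sci. Paris S\'er. I} \textbf{315}, 207--210.
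\bibitem{HL} Hassairi, A. and Letac, G. (2025). Simple cubic variance functions on $\R^n$, Part one. arXiv:2512.19303.
\bibitem{Hor} H\"ormander, L. (1990). \textit{An Introduction to Complex Analysis in Several Variables}, third edition. North-Holland.
\bibitem{Ken} Kendall, D. G. (1957). Some problems in the theory of dams. \textit{J. Roy. Statist. Soc. B} \textbf{19}, 207--212.
\bibitem{KTT} Kumon, M., Takemura, A. and Takeuchi, K. (2011). Conformal geometry of statistical manifold with application to sequential estimation. arXiv:1102.3471.
\bibitem{LM} Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. \textit{Ann. Statist.} \textbf{18}, 1--37.
\bibitem{Sat} Sato, K. (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{Wid} Widder, D. V. (1941). \textit{The Laplace Transform}. Princeton University Press.
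\end{thebibliography}

\end{document}
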